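# Which Monotone Toeplitz Matrices Are Hard to Reorder? Instance-Wise Lower Bounds and Their Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Ma showed that a separation of order $\sigma\sqrt{n\log n}$ between candidate orderings suffices to reorder a noisy monotone Toeplitz matrix exactly, and that a tridiagonal matrix requires it. They asked which other signals do. We answer this question. For every symmetric signal matrix under Gaussian noise, we prove lower bounds on the required separation and on the Frobenius risk, computed from the costs of the $\binom n2$ transpositions. For every monotone Toeplitz matrix these bounds are tight, up to absolute constant factors in their value and in the noise level, and an additive term of order $\sigma\sqrt{\log n}$. For each nonconstant matrix in Cai and Ma's ridged class and large $n$, this determines the order of the separation required at the least favorable amplitude. That order lies between $\sigma\sqrt n$ and $\sigma\sqrt{n\log n}$, and constrained least squares attains it without knowing the matrix. It is $\sigma\sqrt{n\log(n/k)}$ for a flat band of width $k<n/2$. For the profile $j^{-\alpha}$ it jumps from $\sigma\sqrt n$ to $\sigma\sqrt{n\log n}$ at $\alpha=1/2$. An example shows that tightness fails for Robinson matrices.

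## I. Introduction

In the matrix reordering problem one observes

$$Y=\Theta^\pi+Z,\qquad \Theta^\pi_{ij}=\Theta_{\pi(i)\pi(j)},\tag{1}$$

where $\Theta$ is a symmetric $n\times n$ signal matrix and $\pi\in\mathcal S_n$ is an unknown permutation. The noise $Z$ is symmetric, with independent entries above the diagonal. We call it *Gaussian* if these entries are $N(0,\sigma^2)$, and *sub-Gaussian* if $\mathbb Ee^{tZ_{ij}}\le e^{t^2\sigma^2/2}$ for all $t$. Diagonal entries are discarded, both from the data and from matrix norms. This paper studies how the difficulty of recovering $\pi$ depends on $\Theta$.

### A. Monotone Toeplitz Matrices and a Question of Cai and Ma

Let $\mathcal M_n$ be the set of matrices $\Theta_{ij}=\theta_{|i-j|}$ with $\theta_1\ge\dots\ge\theta_{n-1}$. With pseudotemporal ordering of cells and genome assembly in mind, Cai and Ma [1] introduced the ridged class

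$$\mathcal T_n=\{\Theta\in\mathcal M_n:\ \theta_{n-1}\ge0,\ \ \theta_1-\theta_{\lceil n/2\rceil}\ge\theta_{\lceil n/2\rceil}-\theta_{n-1}\}.$$

It contains band matrices and matrices with linear, geometric or polynomial decay. We call $\Theta$ *nonconstant* if $\theta_1>\theta_{n-1}$.

Theorem 1 of [1] states that least squares succeeds on $\mathcal T_n$ once the candidate orderings are $C\sigma\sqrt{n\log n}$ apart in Frobenius norm. Theorem 2 of [1] gives a matching lower bound for one tridiagonal matrix. The authors then ask whether there are many other hard scenarios, with different signal matrices, that need the same separation [1, Section II-B]. Equivalently, one may ask how far their upper bound can be improved for a given matrix.

### B. Exact Reordering of a Given Matrix

Write $D(\pi,\pi')=\|\Theta^\pi-\Theta^{\pi'}\|_F$. As in [1], the *separation* $\rho(\Theta,\mathcal S')$ of a set $\mathcal S'\subseteq\mathcal S_n$ is the smallest nonzero value of $D$ on $\mathcal S'\times\mathcal S'$.

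Call $\mathcal S'$ *unrecoverable* if, under Gaussian noise, every estimator satisfies

$$\max_{\pi\in\mathcal S'}P_\pi(\Theta^{\hat\pi}\ne\Theta^\pi)\ge1/2 .$$

Here the estimator may be randomized and may know $\Theta$, $\sigma$ and $\mathcal S'$. The *critical separation* $\rho_c(\Theta,\sigma)$ is the largest separation of an unrecoverable set, or $0$ if there is none. We also consider the minimax risk under Gaussian noise,

$$R(\Theta,\sigma)=\inf_{\hat\pi}\max_{\pi\in\mathcal S_n}\mathbb E_\pi D(\hat\pi,\pi)^2 .$$

We describe both quantities through the row distances

$$d(a,b)^2=\sum_{l\ne a,b}(\Theta_{al}-\Theta_{bl})^2 .$$

The transposition $(a\,b)$ moves $\Theta$ by exactly $2d(a,b)$. Define

$$\Psi^2(s)=\sum_{a=1}^n\frac{\sum_b d(a,b)^2e^{-d(a,b)^2/s^2}}{\sum_b e^{-d(a,b)^2/s^2}},\qquad \Gamma(\Theta)=\sup_{s>0}\frac{\Psi^2(s)}{s^2}.\tag{2}$$

The function $\Psi$ is nondecreasing. The index $\Gamma$ is unchanged when $\Theta$ is multiplied by a positive number.

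### C. Main Results and Contributions

1) (A lower bound for every matrix) For every symmetric $\Theta$ under Gaussian noise, both $\sqrt{R}$ and $\max(\rho_c,\sigma)$ are at least $c\Psi(c\sigma)$.

2) (Tightness for every monotone Toeplitz matrix) For $\Theta\in\mathcal M_n$, both are at most $C\Psi(C\sigma)+C\sigma\sqrt{\log n}$.

3) (The hard signals) For nonconstant $\Theta\in\mathcal T_n$ and large $n$, the critical separation at the least favorable amplitude is of order $\sigma\sqrt{\Gamma(\Theta)}$, and $cn\le\Gamma(\Theta)\le n\log n$. The least squares estimator of [1] attains this order without knowing $\Theta$. The order is $\sigma\sqrt{n\log n}$ exactly when, for a constant fraction of the rows, doubling a common radius multiplies the number of nearby rows by a power of $n$.

4) (The Toeplitz structure matters) For a certain tridiagonal matrix that is not Toeplitz, the lower bound is smaller than $\rho_c$ by a power of $n$.

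### D. Related Works

Minimax seriation was studied by Flammarion, Mao and Rigollet [2] for matrices with permuted rows. Berenfeld, Carpentier and Verzelen [3] treat the worst-case Frobenius risk over Toeplitz and latent position classes, together with its computational limits. Issartel, Giraud and Verzelen [4] obtain optimal maximum errors for bi-Lipschitz Robinson matrices.

For signals taking two values, sharp recovery thresholds are known for hidden Hamiltonian cycles [5] and for nearest neighbor graphs of small degree [6]. Hou and Liu [7] give almost exact recovery thresholds for uniformly sparse hidden graphs. To our knowledge, no earlier bound is tight for each individual monotone Toeplitz matrix.

Several of our tools have precedents. Converse bounds based on transpositions or on a single vertex appear in [6], [8], [9], and rate–distortion bounds on Bayes risk in [10], [11]. The passage from testing to local entropy is classical [12]. The exponential weights argument follows [11], [13], and the rearrangement inequality (6) is from [1]. The new steps are the randomized transposition argument of Section VI-C and the comparison of all permutations with transpositions in Proposition 1.

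### E. Organization

Section II states the upper and lower bounds. Section III classifies the signal matrices, Section IV gives the non-Toeplitz example, and Section V discusses what remains open. Sections VI and VII contain the proofs.

### F. Notation

Throughout, $n\ge8$, and $c,C$ are positive absolute constants that may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. For $\beta>0$, set

$$z_a(\beta)=\sum_be^{-\beta d(a,b)^2},\qquad P_a^\beta(b)=\frac{e^{-\beta d(a,b)^2}}{z_a(\beta)},\qquad \psi_a(\beta)=\sum_bP_a^\beta(b)\,d(a,b)^2,$$

so that $\Psi^2(s)=\sum_a\psi_a(s^{-2})$. The analogous quantities for the whole group are

$$G(\beta)=\log\sum_{\pi\in\mathcal S_n}e^{-\beta D(\pi,\mathrm{id})^2},\qquad U(\beta)=-G'(\beta).$$

Since $D(\pi\tau,\pi'\tau)=D(\pi,\pi')$, any other center in place of $\mathrm{id}$ gives the same $G$.

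## II. Fundamental Statistical Limit for a Given Signal

### A. Least Squares and Exponential Weights

Given a closed set $\mathcal T'\subseteq\mathcal M_n$ and a set $\mathcal S'\subseteq\mathcal S_n$, the constrained least squares estimator (LSE) minimizes $\|Y-(\Theta')^{\pi'}\|_F$ over $(\Theta',\pi')\in\mathcal T'\times\mathcal S'$. We say that it *errs* if $\Theta^{\hat\pi}\ne\Theta^\pi$.

**Theorem 1 (Known signal).** *Let $\Theta\in\mathcal M_n$, let the noise be sub-Gaussian, and put $u^2=C\{\Psi^2(C\sigma)+\sigma^2\log n\}$.*

*(i) Some estimator depending on $\Theta$ and $\sigma$ has $\max_\pi\mathbb E_\pi D(\hat\pi,\pi)^2\le u^2$.*

*(ii) If $\rho=\rho(\Theta,\mathcal S')\ge u$, then for every $\pi\in\mathcal S'$ the LSE over $\{\Theta\}\times\mathcal S'$ errs with probability at most $2e^{-\rho^2/(32\sigma^2)}$.*

Not knowing $\Theta$ costs at most an additional $Cn\sigma^2$.

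**Theorem 2 (Unknown signal).** *Let $\Theta\in\mathcal M_n$, let the noise be sub-Gaussian, and put $w^2=C\{\Psi^2(C\sigma)+n\sigma^2\}$.*

*(i) One estimator, depending only on $\sigma$, has $\max_\pi\mathbb E_\pi D(\hat\pi,\pi)^2\le w^2$ for every such $\Theta$.*

*(ii) Suppose also that $\Theta\in\mathcal T_n\cap\mathcal T'$ is nonconstant and that $\rho=\rho(\Theta,\mathcal S')\ge w$. Then for every $\pi\in\mathcal S'$ the LSE over $\mathcal T'\times\mathcal S'$ errs with probability at most $e^{-c\rho^2/\sigma^2}$.*

Both theorems rest on a deterministic inequality. It compares an average over $n!$ permutations with averages over transpositions.

**Proposition 1 (Reduction to transpositions).** *For every $\Theta\in\mathcal M_n$ and $\beta>0$,*

$$U(648\beta)\le C\{\Psi^2(\beta^{-1/2})+\beta^{-1}\log n\}.$$

The difficulty is that $D(\pi,\mathrm{id})^2$ can be far smaller than $\sum_id(i,\pi(i))^2$. For a band matrix, for example, reversing a long block of indices is cheap. We therefore view $\pi$ as a path, and show that $D$ controls the jumps of this path.

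### B. An Information Lower Bound for Every Symmetric Matrix

**Theorem 3 (Instance-wise lower bound).** *Under Gaussian noise, for every symmetric $\Theta$ and every $\sigma>0$,*

$$R(\Theta,\sigma)\ge\tfrac18\Psi^2(\sigma/\sqrt2),\qquad \max\{\rho_c(\Theta,\sigma),\sigma\}\ge\tfrac17\Psi(\sigma/28).$$

Together with Theorem 1, this gives, for every $\Theta\in\mathcal M_n$ and every $\sigma>0$,

$$c\Psi(c\sigma)\ \le\ \sqrt{R(\Theta,\sigma)},\ \ \max\{\rho_c(\Theta,\sigma),\sigma\}\ \le\ C\Psi(C\sigma)+C\sigma\sqrt{\log n}.\tag{3}$$

## III. Hard and Easy Signal Matrices

The tridiagonal matrix of [1] is hard only for a suitable choice of its amplitude. We make the corresponding choice for every matrix, and set

$$\bar\rho(\Theta)=\sup_{t>0}\rho_c(t\Theta,\sigma).$$

**Theorem 4 (Separation required by a shape).** *There is an absolute $n_0$ such that, for $n\ge n_0$ and every nonconstant $\Theta\in\mathcal T_n$,*

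$$\bar\rho(\Theta)\asymp\sigma\sqrt{\Gamma(\Theta)},\qquad \sup_{t>0}R(t\Theta,\sigma)\asymp\sigma^2\Gamma(\Theta),\qquad cn\le\Gamma(\Theta)\le n\log n .$$

*Under sub-Gaussian noise, the LSE over $\mathcal T_n\times\mathcal S'$ errs with probability at most $e^{-c\Gamma(\Theta)}$ whenever $\pi\in\mathcal S'$ and $\rho(\Theta,\mathcal S')\ge C\sigma\sqrt{\Gamma(\Theta)}$.*

Thus the factor $\log n$ in the guarantee of [1] can be replaced by $\Gamma(\Theta)/n$, and by nothing of smaller order that depends only on the shape of $\Theta$. In particular, no shape allows a separation of smaller order than $\sigma\sqrt n$.

The next result answers the question of [1]. Let $N_a(r)=\#\{b:d(a,b)\le r\}$.

**Corollary 1 (The hardest signals).** *A sequence of nonconstant matrices $\Theta\in\mathcal T_n$ has $\bar\rho(\Theta)\asymp\sigma\sqrt{n\log n}$, with constants independent of $n$, if and only if the following holds for some $\epsilon>0$. For all large $n$, there is $r>0$ such that $N_a(2r)\ge n^\epsilon N_a(r)$ for at least $\epsilon n$ rows $a$.*

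For the usual profiles, $d(a,b)$ depends only on $|a-b|$ up to constants, and $\Gamma$ has a simple form.

**Proposition 2 (Doubling formula).** *Let $\Theta\in\mathcal T_n$ be nonconstant. Suppose that $L^{-1}\omega(|a-b|)\le d(a,b)\le L\omega(|a-b|)$ for all $a,b$, with $\omega$ nondecreasing. Put*

$$N(r)=\#\{0\le h<n:\omega(h)\le r\},\qquad \kappa=\max_{r>0}\frac{N(2r)}{N(r)} .$$

*Then $\Gamma(\Theta)\asymp n\log\kappa$, with constants depending only on $L$.*

The table below holds for $n\ge n_0$ and is verified in Section VII-F. In its last three rows the constants depend on $\alpha$.

| Profile $\theta_j$ | $\omega(h)^2$ for $h\ge1$ | Order of $\bar\rho/\sigma$ |
|---|---|---|
| $1\{j\le k\}$, integer $1\le k<n/2$ | $\min(h,k)$ | $\sqrt{n\log(n/k)}$ |
| $e^{-j/k}$, $1\le k\le n$ | $\min(h,k)^2/k$ | $\sqrt{n\log(2n/k)}$ |
| $n-j$ | $nh^2$ | $\sqrt n$ |
| $j^{-\alpha}$, $0<\alpha<1/2$ | $h^{1-2\alpha}$ | $\sqrt n$ |
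| $j^{-1/2}$ | $\log(1+h)$ | $\sqrt{n\log n}$ |
| $j^{-\alpha}$, $\alpha>1/2$ | $1$ | $\sqrt{n\log n}$ |

## IV. Failure of Tightness for Robinson Matrices

Theorem 3 needs no structure, so it is natural to ask whether Theorem 1 extends to Robinson matrices, whose entries decrease away from the diagonal. It does not.

**Proposition 3 (A non-Toeplitz example).** *Let $n=2m$ be large. Let $\Theta$ be the symmetric tridiagonal matrix with $\Theta_{2j-1,2j}=\sigma n$ and $\Theta_{2j,2j+1}=\frac\sigma4\sqrt{\log m}$. Then $\rho_c(\Theta,\sigma)\ge c\sigma\sqrt{n\log n}$. However, for each fixed $K>0$ there is $\epsilon>0$ such that $\Psi(K\sigma)=O(\sigma n^{1/2-\epsilon})$.*

In this example rows are cheap to move in pairs and expensive to move alone, so transpositions miss the source of the difficulty.

## V. Discussion

The two sides of (3) are evaluated at noise levels that differ by a constant factor. They therefore locate an abrupt transition only up to that factor. The additive term also means that (3) need not be tight when the risk is below $\sigma^2\log n$. Neither limitation affects Theorem 4. We have not optimized the constants.

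The lower bounds hold regardless of computation. The estimators attaining them search over permutations, and we make no claim about polynomial time. A formula covering all Robinson matrices remains open. By Proposition 3, it would have to account for moves of groups of rows.

## VI. Proof of Main Results

We use two standard facts about $f(\beta)=\log\sum_xe^{-\beta E(x)}$, where $E\ge0$ is a function on a finite set. First, $-f'$ is nonincreasing, so for $\beta<\beta'$,

$$-(\beta'-\beta)f'(\beta')\le f(\beta)-f(\beta')\le-(\beta'-\beta)f'(\beta).\tag{4}$$

Second, every probability vector $p$ satisfies

$$H(p)-\beta\sum_xp(x)E(x)\le f(\beta),\tag{5}$$

with equality when $p\propto e^{-\beta E}$. In particular, $\beta\psi_a(\beta)=H(P_a^\beta)-\log z_a(\beta)\le\log n$.

For $\Theta,\Theta'\in\mathcal M_n$, the off-diagonal entries of the two matrices are similarly ordered. The rearrangement inequality and the triangle inequality give

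$$\|\Theta'-\Theta\|_F\le\|(\Theta')^{\pi'}-\Theta^\pi\|_F,\qquad D(\pi',\pi)\le2\|(\Theta')^{\pi'}-\Theta^\pi\|_F .\tag{6}$$

Finally, sub-Gaussian noise satisfies $\mathbb Ee^{\langle Z,X\rangle}\le e^{\sigma^2\|X\|_F^2}$ for symmetric $X$. Under Gaussian noise, $\mathrm{KL}(P_\pi\|P_{\pi'})=D(\pi,\pi')^2/(4\sigma^2)$.

### A. Proof of Proposition 1

Fill in the diagonal with $\theta_0=\theta_1$, which does not affect $D$. Let $\delta(a,b)$ be the Euclidean distance between the full rows $a$ and $b$. For $a<b$, write

$$h=b-a,\qquad M=\max(a-1,n-b),$$

$$\Sigma_h(x)=\sum_{j=0}^x(\theta_j-\theta_{j+h})^2,\qquad T_h=\sum_{j=1}^{h-1}(\theta_j-\theta_{h-j})^2 .$$

Then $\delta(a,b)^2=\Sigma_h(a-1)+\Sigma_h(n-b)+T_h$, and hence

$$\Sigma_h(M)+T_h\le\delta(a,b)^2\le2\Sigma_h(M)+T_h .\tag{7}$$

Permuting first the rows and then the columns shows that

$$D(\pi,\pi')^2\le4\sum_i\delta(\pi(i),\pi'(i))^2.\tag{8}$$

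We have $\delta(a,b)^2=d(a,b)^2+2(\theta_1-\theta_h)^2$. Unless $(a,b)=(1,n)$, column $a-1$ or $b+1$ shows that $d(a,b)\ge\theta_1-\theta_h$, so $d^2\le\delta^2\le3d^2$. Let $\tilde z_a,\tilde\psi_a$ be defined with $\delta$ in place of $d$. For $a\ne1,n$, (4) gives

$$\tfrac\beta2\tilde\psi_a(\beta)\le\log\frac{\tilde z_a(\beta/2)}{\tilde z_a(\beta)}\le\log\frac{z_a(\beta/2)}{z_a(3\beta)}\le\tfrac{5\beta}2\psi_a(\beta/2).$$

The two remaining rows satisfy $\beta\tilde\psi_a(\beta)\le\log n$. After rescaling $\Theta$, it therefore suffices to prove

$$U(324)\le C(\mathcal E+\log n),\qquad\text{where }\mathcal E=\sum_a\tilde\psi_a(1).\tag{9}$$

From now on, $\tilde z_a$ and $\tilde\psi_a$ without an argument are evaluated at $\beta=1$.

View $\pi$ as the directed path $\pi(1)\to\dots\to\pi(n)$. An arc $a\to b$ is a *step* if $|a-b|=1$, and a *jump* otherwise. Let $\phi(a)=a+1$ for $a\le n/2$, and $\phi(a)=a-1$ for $a>n/2$. The following two lemmas are proved in Section VII.

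**Lemma 1 (Rigidity).** *For every $\pi$,*

$$\sum_{\text{jumps }a\to b}\delta(\phi(a),\phi(b))^2\le162\,D(\pi,\mathrm{id})^2 .$$

**Lemma 2 (Three kinds of rows).** *There are a partition $\{1,\dots,n\}=\mathcal K\cup\mathcal A\cup\mathcal F$ and a point $*\in\mathcal K$ with the following properties.*

*(a) $\mathcal K$ is an interval containing $\lceil n/2\rceil$, its $\delta$-diameter is at most $1$, and $\sum_{a\in\mathcal K}\delta(a,*)^2\le C\mathcal E$.*

*(b) $|\mathcal A|\le C\mathcal E$.*

*(c) $\tilde z_a\le2$ for $a\in\mathcal F$, and $\sum_{a\in\mathcal F}(\tilde z_a-1)\le C\mathcal E$.*

We bound $G$ above and below by the same leading term,

$$\Lambda=\log|\mathcal K|!+\sum_{a\notin\mathcal K}\log\tilde z_a .$$

*Step I: the upper bound.* Give a jump $a\to b$ the weight $e^{-\delta(\phi(a),\phi(b))^2}$, and a path the product of the weights of its jumps. By Lemma 1, $e^{G(162)}$ is at most the total weight of all paths.

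Let $Q$ be $\mathcal K$ extended by two indices on each side, within $\{1,\dots,n\}$. The map $\phi$ is at most two-to-one. For $a\notin Q$, the point $\phi(a)$ lies outside $\mathcal K$ and has $a$ as its only preimage. The total weight $W_a$ of the possible jumps from such an $a$ therefore satisfies $W_a\le2(\tilde z_{\phi(a)}-1)$.

Record the following data about a path:

- its first and last vertices;
- for each $a\notin Q$, the target of the jump leaving $a$, if there is one;
- for each $a\notin Q$, whether $a$ is entered by a jump from $Q$.

For each $a\notin Q$, the record determines whether a step enters $a$ and whether a step leaves $a$. Once the arcs between $a-1$ and $a$ are known, this determines those between $a$ and $a+1$. Scanning from $1$ toward $Q$, and likewise from $n$, we recover every arc that leaves a vertex outside $Q$. The remaining arcs match at most $|Q|$ known tails to equally many known heads. Hence at most $|Q|!\le n^4|\mathcal K|!$ paths share a record.

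A jump from $Q$ into $a\notin Q$ has weight at most $\min(1,W_a)$, and a jump within $Q$ has weight at most $1$. Summing over records,

$$e^{G(162)}\le n^6|\mathcal K|!\prod_{a\notin Q}(1+W_a)(1+\min(1,W_a)).$$

For $z\ge1$ and $q=1-1/z$, we have $2z-1=z(1+q)$ and $\min(1,2(z-1))\le3q$. By Lemma 2(b) and (c),

$$G(162)\le\Lambda+4\sum_{a\notin\mathcal K}(1-1/\tilde z_a)+6\log n\le\Lambda+C\mathcal E+6\log n.\tag{10}$$

*Step II: the lower bound.* Put $\mathcal N=\mathcal K\cup\mathcal A$, $n'=|\mathcal N|$ and $k=|\mathcal K|$. For $a\in\mathcal A$, let $P'_a$ be the law on $\mathcal N$ proportional to $e^{-4\delta(a,\cdot)^2}$, with normalizer $z'_a\ge1$.

If $\mathcal F$ is nonempty, let $b_0$ be its point nearest to $a$. Then $\delta(b_0,b)\le2\delta(a,b)$ for $b\in\mathcal F$, so

$$\sum_{b\in\mathcal F}e^{-4\delta(a,b)^2}\le\tilde z_{b_0}\le2 .$$

In all cases, $\tilde z_a(4)\le3z'_a$. Using (4),

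$$H(P'_a)\ge\log z'_a\ge\log\tilde z_a-3\tilde\psi_a-\log3,\qquad \sum_bP'_a(b)\delta(a,b)^2\le3\tilde\psi_a .\tag{11}$$

Let $\pi$ be uniform among the permutations that fix every point of $\mathcal F$. Given $\pi$, generate independent messages $\xi_i$, $i\in\mathcal N$, as follows. If $\pi(i)\in\mathcal K$, set $\xi_i=*$. If $\pi(i)=a\in\mathcal A$, draw $b\sim P'_a$, and set $\xi_i=b$ if $b\in\mathcal A$ and $\xi_i=*$ otherwise.

Put $y=\sum_{a\in\mathcal A}P'_a(\mathcal K)$. Merging the $k$ points of $\mathcal K$ into one symbol gives

$$H(\xi\mid\pi)\ge\sum_{a\in\mathcal A}H(P'_a)-y\log k .$$

Next bound $H(\xi)$ by its cross-entropy with the product law that gives mass $k/n'$ to $*$ and mass $1/n'$ to each point of $\mathcal A$. The expected number of symbols $*$ is $k+y$, so

$$H(\xi)\le n'\log n'-(k+y)\log k .$$

Since $\log n'!\ge n'\log n'-n'$ and $\log k!\le k\log k-k+\log(ek)$, we obtain from (11) and Lemma 2 that

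$$H(\pi\mid\xi)\ge k\log k-n'+\sum_{a\in\mathcal A}H(P'_a)\ge\Lambda-C\mathcal E-\log(en).$$

The same bounds give

$$\mathbb E\sum_{i\in\mathcal N}\delta(\pi(i),\xi_i)^2\le\sum_{a\in\mathcal K}\delta(a,*)^2+\sum_{a\in\mathcal A}(6\tilde\psi_a+2)\le C\mathcal E .$$

Let $\pi'$ be a conditionally independent copy of $\pi$ given $\xi$. Then $H(\pi'\mid\pi)\ge H(\pi\mid\xi)$. By (8) and the triangle inequality, $\mathbb ED(\pi,\pi')^2\le C\mathcal E$. Applying (5) conditionally on $\pi$,

$$G(324)\ge H(\pi'\mid\pi)-324\,\mathbb ED(\pi,\pi')^2\ge\Lambda-C\mathcal E-\log(en).$$

By (4), $162\,U(324)\le G(162)-G(324)$. The terms $\Lambda$ cancel, which proves (9). ∎

### B. Proof of Theorems 1 and 2

We need three more lemmas, also proved in Section VII.

**Lemma 3 (Exponential weights).** *Let $Y=X^*+Z$ with sub-Gaussian noise, and put $\lambda=1/(8\sigma^2)$. Let $\nu$ be a measure on a family of symmetric matrices, such that $\mathcal G(\beta)=\log\int e^{-\beta\|X-X^*\|_F^2}d\nu$ is finite for all $\beta>0$. If $\hat X$ is drawn with $\nu$-density proportional to $e^{-\lambda\|Y-X\|_F^2}$, then*

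$$\mathbb E\|\hat X-X^*\|_F^2\le\frac4\lambda\{\mathcal G(\lambda/4)-\mathcal G(\lambda)\}.$$

**Lemma 4 (Separated sets).** *Suppose that $\rho=\rho(\Theta,\mathcal S')$ satisfies $\rho^2\ge8U(4\gamma/9)$, and let $\pi\in\mathcal S'$. Then*

$$\sum e^{-2\gamma D(\pi',\pi)^2}\le2e^{-\gamma\rho^2},$$

*where the sum is over the distinct matrices $\Theta^{\pi'}\ne\Theta^\pi$ with $\pi'\in\mathcal S'$.*

**Lemma 5 (Ridged matrices).** *Let $\Theta\in\mathcal T_n$ and $v=\theta_1-\theta_{n-1}>0$. Then $v/n\le d(a,b)\le v\sqrt n$ for all $a\ne b$. Moreover, at most $n^6$ permutations fix $\Theta$.*

*Theorem 1.* Apply Lemma 3 with the counting measure on $\mathcal S_n$. This gives, for every symmetric $\Theta$, an estimator with

$$\mathbb ED(\hat\pi,\pi)^2\le\frac4\lambda\{G(\lambda/4)-G(\lambda)\}\le3U(\lambda/4).\tag{12}$$

Part (i) now follows from Proposition 1.

For (ii), a wrong matrix $\Theta^{\pi'}$ can be selected only if $\langle Z,\Theta^{\pi'}-\Theta^\pi\rangle\ge D(\pi',\pi)^2/2$. This has probability at most $e^{-D(\pi',\pi)^2/(16\sigma^2)}$. Apply Lemma 4 with $\gamma=1/(32\sigma^2)$; its hypothesis holds by Proposition 1.

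*Theorem 2(i).* Let $\nu$ be the product of Lebesgue measure on the convex set $\mathcal M_n\subset\mathbb R^{n-1}$ and the counting measure on $\mathcal S_n$. Put $x=\|\Theta'-\Theta\|_F$ and $D=D(\pi',\pi)$. By (6) and the triangle inequality,

$$\tfrac15(x^2+D^2)\le\|(\Theta')^{\pi'}-\Theta^\pi\|_F^2\le2(x^2+D^2).$$

Let $J(\beta)=\int_{\mathcal M_n}e^{-\beta x^2}d\Theta'$. Contraction toward $\Theta$ maps $\mathcal M_n$ into itself, so $J(\lambda/20)\le40^{(n-1)/2}J(2\lambda)$. Consequently,

$$\mathcal G(\lambda/4)-\mathcal G(\lambda)\le G(\lambda/20)-G(2\lambda)+Cn\le2\lambda U(\lambda/20)+Cn .$$

Lemma 3, (6) and Proposition 1 complete the proof.

*Theorem 2(ii).* Suppose that the LSE is $(\Theta',\pi')$ with $D=D(\pi',\pi)>0$. The matrix $X=(\Theta')^{\pi'}-\Theta^\pi$ satisfies $\|X\|_F^2\le2\langle Z,X\rangle$, and $\|X\|_F\ge D/2$ by (6).

This matrix lies in a linear space of dimension at most $n$ that is determined by $\pi'$ and $\Theta^\pi$. The unit sphere of that space has a $1/2$-net with at most $5^n$ points. Some point $V$ of the net must satisfy $\langle Z,V\rangle\ge D/8$. For fixed $\pi'$, this has probability at most $5^ne^{-D^2/(256\sigma^2)}$.

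By Lemma 5, each matrix $\Theta^{\pi'}$ arises from at most $n^6$ permutations. Lemma 4 with $\gamma=1/(512\sigma^2)$, together with Proposition 1, bounds the error probability by $2n^65^ne^{-\rho^2/(512\sigma^2)}$. This is at most $e^{-c\rho^2/\sigma^2}$, because $\rho^2\ge Cn\sigma^2$. ∎

### C. Proof of Theorem 3

*The risk bound.* Let $\pi$ be uniform on $\mathcal S_n$, let $\beta=2/\sigma^2$, and fix a row $i$. Put $A=\pi(i)$ and draw $B\sim P_A^\beta$, independently of the noise. Reveal to the statistician the permutation

$$\tau=(A\,B)\circ\pi .$$

Then $\tau(i)=B$, and $\pi$ is determined by $(A,\tau)$. Write $\bar\psi=\mathbb Ed(A,B)^2=\Psi^2(\sigma/\sqrt2)/n$.

We have $P(\tau=t,A=a)=P_a^\beta(t(i))/n!$, so the law of $A$ given $\tau$ depends only on $B$. Since $A$ is uniform,

$$H(A\mid\tau)=H(A\mid B)=H(B\mid A)+H(A)-H(B)\ge H(B\mid A).$$

The data add little information, because

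$$I(A;Y\mid\tau)\le\mathbb E\,\mathrm{KL}(P_\pi\|P_\tau)=\bar\psi/\sigma^2=\beta\bar\psi/2 .$$

Let $A'$ be a conditionally independent copy of $A$ given $(\tau,Y)$. The pair $(A,A')$ is exchangeable, so

$$H(A'\mid A)=H(A\mid A')\ge H(A\mid\tau,Y)\ge H(B\mid A)-\beta\bar\psi/2 .$$

On the other hand, $B$ attains equality in (5) conditionally on $A$. Hence

$$H(A'\mid A)-\beta\,\mathbb Ed(A,A')^2\le H(B\mid A)-\beta\bar\psi .$$

These two inequalities give $\mathbb Ed(A,A')^2\ge\bar\psi/2$.

Put $\pi'=(A'\,B)\circ\tau$. We compare the $i$-th rows $x$ and $x'$ of $\Theta^\pi$ and $\Theta^{\pi'}$ when $A\ne A'$, indexing column $j$ by $l=\tau(j)$. For $l\notin\{A,A',B\}$, the entries differ by $\Theta_{Al}-\Theta_{A'l}$. If $B\in\{A,A'\}$, these columns already contribute $d(A,A')^2$.

Otherwise, columns $A$ and $A'$ give the differences $\Theta_{AB}-\Theta_{A'A}$ and $\Theta_{AA'}-\Theta_{A'B}$. Their sum is $\Theta_{AB}-\Theta_{A'B}$, so their squares total at least half of the missing term of $d(A,A')^2$. In both cases, $\|x-x'\|_2^2\ge d(A,A')^2/2$.

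Given $(\tau,Y)$, the rows $x$ and $x'$ are independent and identically distributed. Every estimator $\hat x$ therefore satisfies

$$\mathbb E\|\hat x-x\|_2^2\ge\tfrac12\mathbb E\|x-x'\|_2^2\ge\bar\psi/8 .$$

Summing over $i$ proves the first inequality.

*The separation bound.* Put $r=\max(\rho_c,\sigma)$ and $V(t)=\#\{\pi:D(\pi,\mathrm{id})\le t\}$. For $t\ge r$, let $\mathcal S'$ be a maximal subset of the ball of radius $2t$ with pairwise distances greater than $t$. Then $V(2t)\le|\mathcal S'|V(t)$.

The set $\mathcal S'$ is not unrecoverable, and $\mathrm{KL}(P_\pi\|P_{\mathrm{id}})\le t^2/\sigma^2$ on it. Fano's inequality gives

$$\log|\mathcal S'|\le2t^2/\sigma^2+2\log2\le4t^2/\sigma^2 .$$

Iterating over $t=r,2r,4r,\dots$ yields $V(t)\le V(r)e^{6t^2/\sigma^2}$ for all $t\ge0$. With $\beta=12/\sigma^2$,

$$e^{G(\beta)}=\int_0^\infty V(\sqrt{x/\beta})e^{-x}dx\le2V(r),\qquad e^{G(4\beta)}\ge V(r)e^{-4\beta r^2}.$$

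Now apply the first inequality of (12) at the noise level $\sigma'=\sigma/\sqrt{384}$, for which $\lambda=4\beta$. Together with the risk bound just proved, it gives

$$\tfrac18\Psi^2(\sigma/\sqrt{768})\le R(\Theta,\sigma')\le\beta^{-1}\log2+4r^2\le5r^2 .$$

Since $\sqrt{768}<28$ and $\sqrt{40}<7$, the second inequality follows. ∎

### D. Proof of Theorem 4 and Corollary 1

The bound $\Gamma\le n\log n$ follows from $\beta\psi_a(\beta)\le\log n$. Put $F(\beta)=\sum_a\log z_a(\beta)$. Since $-\beta F'(\beta)\le\Gamma$,

$$F(\beta_0)-F(\beta_1)\le\Gamma\log(\beta_1/\beta_0)\qquad\text{for }\beta_0<\beta_1.\tag{13}$$

Take $\beta_0=1/(nv^2)$ and $\beta_1=n^2v^{-2}\log n$. Lemma 5 gives $z_a(\beta_0)\ge n/e$ and $z_a(\beta_1)\le2$. Thus $4\Gamma\log n\ge n(\log n-1-\log2)$, and so $\Gamma\ge cn$.

The function $\Psi$ for the matrix $t\Theta$ is $s\mapsto t\Psi(s/t)$. Its supremum over $t$ is $s\sqrt\Gamma$. Theorem 4 now follows from (3) and Theorem 2(ii). The additive terms are absorbed because $\Gamma\ge cn$ and $n\ge n_0$.

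For Corollary 1, suppose first that the growth condition holds. Take $\beta_0=\epsilon\log n/(8r^2)$ and $\beta_1=r^{-2}\log n$. For at least $\epsilon n$ rows,

$$z_a(\beta_0)\ge n^{\epsilon/2}N_a(r),\qquad z_a(\beta_1)\le2N_a(r).$$

The other rows contribute nonnegative terms to (13). Hence $\Gamma$ is at least a constant multiple of $n\log n$.

Conversely, suppose that $\beta\sum_a\psi_a(\beta)\ge2\eta n\log n$ for some $\beta$ and a fixed $\eta>0$. Then at least $\eta n$ rows have $\beta\psi_a(\beta)\ge\eta\log n$. For these rows, (4) gives $z_a(\beta/2)\ge n^{\eta/2}z_a(\beta)$.

Define $r_0$ and $r_1$ by $\beta r_0^2=\frac\eta4\log n$ and $\beta r_1^2=2\log n$. Then $z_a(\beta/2)\le2N_a(r_1)$ and $z_a(\beta)\ge n^{-\eta/4}N_a(r_0)$. It follows that $N_a(r_1)\ge\frac12n^{\eta/4}N_a(r_0)$.

The ratio $r_1/r_0=\sqrt{8/\eta}$ is covered by a number of doublings that depends only on $\eta$. By the pigeonhole principle, one of these doublings satisfies the growth condition with some $\epsilon=\epsilon(\eta)>0$. ∎

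## VII. Proof of Technical Results

### A. Rigidity: Proof of Lemma 1

Put $\Delta=\Theta^\pi-\Theta$. Consider a jump with $\{\pi(i),\pi(i+1)\}=\{a,b\}$ and $h=b-a\ge2$. Let $\varepsilon^2$ be the sum of the squared entries of $\Delta$ in rows $i$ and $i+1$. Write $i_a,i_b$ for the preimages of $a,b$.

For each column $l$, put $l'=\pi^{-1}(l)$ and define the open intervals

$$J_l=(\Theta_{bl},\Theta_{al}),\qquad J'_l=(\Theta_{i_bl'},\Theta_{i_al'}).$$

An interval is empty if its endpoints are not increasing. Since $|i_a-i_b|=1$, the nonempty intervals $J'_l$ have the form $(\theta_{j+1},\theta_j)$ with distinct values of $j$. They are therefore disjoint.

The set $J_l\setminus J'_l$ has length at most $p_l=|\Delta_{il'}|+|\Delta_{i+1,l'}|$. Hence $|J_l\cap J_{l+1}|\le p_l+p_{l+1}$, and

$$\sum_l|J_l\cap J_{l+1}|^2\le8\varepsilon^2 .$$

Put $u_j=\theta_j-\theta_{j+h-1}$. For $l=a-j$ with $1\le j\le a-1$, the overlap has length $u_j$. For $l=a+j-1$ with $1\le j<h/2$, it has length $\theta_j-\theta_{h-j}$. The mirror argument applies on the side of $b$. Also $u_1=|\Delta_{i,i+1}|$, and this entry occurs in both rows. We conclude that

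$$\sum_{j=1}^Mu_j^2\le8\varepsilon^2,\qquad T_h\le16\varepsilon^2,\qquad 2u_1^2\le\varepsilon^2 .$$

Suppose first that $b\le n/2$ or $a>n/2$. The pair $(\phi(a),\phi(b))$ then has parameters $h$ and $M-1$ in (7). We have $\theta_0-\theta_h=u_1$, and $\theta_j-\theta_{j+h}\le u_j+u_{j+1}$ for $j\ge1$. Thus

$$\delta(\phi(a),\phi(b))^2\le2(\varepsilon^2/2+32\varepsilon^2)+16\varepsilon^2=81\varepsilon^2 .$$

Suppose next that $a\le n/2<b$. If $h=2$, then $\phi(a)=\phi(b)$. Otherwise the parameters are $h-2$ and $M+1$. The difference $\theta_j-\theta_{j+h-2}$ is at most $u_1$ for $j=0,1$, and at most $u_{j-1}$ for $j\ge2$. Since $T_{h-2}\le T_h$, (7) gives the bound $2(\varepsilon^2+8\varepsilon^2)+16\varepsilon^2=34\varepsilon^2$.

Each row of $\Delta$ is used by at most two jumps, which proves the lemma. ∎

### B. Three Kinds of Rows: Proof of Lemma 2

We first establish two properties of $\delta$:

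$$\delta(a',b')\le3\delta(a,b)\qquad\text{if }a\le a'\le b'\le b,\tag{14}$$

$$\delta(b,2b-a)\le\sqrt2\,\delta(a,b)\qquad\text{if }a<b\le(n+1)/2 .\tag{15}$$

For (14), monotonicity shows that each column outside $[a,b]$ contributes no more to $\delta(a',b')^2$ than to $\delta(a,b)^2$. The value $\bar\theta=\theta_{\lfloor h/2\rfloor}$ lies between $\theta_j$ and $\theta_{h-j}$ for all $0\le j\le h$. So for every $x\in[a,b]$,

$$\sum_{l=a}^b(\Theta_{xl}-\bar\theta)^2\le2\sum_{j=0}^h(\theta_j-\bar\theta)^2\le2\sum_{l=a}^b(\Theta_{al}-\Theta_{bl})^2 .$$

The columns in $[a,b]$ thus contribute at most $8$ times as much to $\delta(a',b')^2$ as to $\delta(a,b)^2$. This proves (14).

For (15), the pair $(b,2b-a)$ has the same $h$ as $(a,b)$. Its parameter $M$ is at most $n-b$, so (7) applies.

Let $o=\lceil n/2\rceil$, and let $\mathcal K$ be the smallest interval containing $\{b:\delta(b,o)\le1/6\}$. By (14), its diameter is at most $1$. Put

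$$B_a=\{b:\delta(a,b)\le1/36\},\qquad q_a=\tilde z_a^{-1}\sum_{b\notin B_a}e^{-\delta(a,b)^2}.$$

Markov's inequality gives $q_a\le C\tilde\psi_a$. Call $a$ *quiet* if $q_a<1/8$. A quiet row has $\tilde z_a\le2|B_a|$, and every other row has $\tilde\psi_a\ge c$.

We claim that a quiet row has $B_a=\{a\}$ or $B_a\subseteq\mathcal K$. Suppose that $|B_a|\ge2$ and $y=\max B_a\le(n+1)/2$. The points $2y-b$, for $b\in B_a\setminus\{y\}$, lie outside $B_a$, and there are at least $|B_a|/2$ of them. By (15), they are within distance $(1+2\sqrt2)/36$ of $a$, so each has weight greater than $1/2$. This gives $q_a\ge1/8$, a contradiction.

By symmetry, $\min B_a\ge(n+1)/2$ is also impossible. Hence $o$ lies between $\min B_a$ and $\max B_a$. Now (14) gives $\delta(b,o)\le1/6$ for all $b\in B_a$, which proves the claim.

Let $\mathcal F$ consist of the quiet rows outside $\mathcal K$, and $\mathcal A$ of the other rows outside $\mathcal K$. Part (b) is immediate. For $a\in\mathcal F$ we have $B_a=\{a\}$, so $\tilde z_a=1/(1-q_a)\le1+2q_a$. This gives (c).

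For (a), we show that every $a\in\mathcal K$ satisfies

$$|\mathcal K|^{-1}\sum_{b\in\mathcal K}\delta(a,b)^2\le C\tilde\psi_a .$$

If $a$ is not quiet, the left side is at most $1\le C\tilde\psi_a$. If $a$ is quiet, then $\tilde z_a\le2|\mathcal K|$, and every $b\in\mathcal K$ has weight at least $e^{-1}$, so the bound holds again. Summing over $a$ and choosing the best $b$ as the point $*$ proves (a). ∎

### C. Exponential Weights: Proof of Lemma 3

Put $\ell(X)=\lambda\|X-X^*\|_F^2-2\lambda\langle Z,X-X^*\rangle$. The density of $\hat X$ is proportional to $e^{-\ell}$. By Jensen's inequality,

$$\tfrac\lambda4\,\mathbb E\big[\|\hat X-X^*\|_F^2\mid Y\big]\le\log\int e^{-\ell(X)+\lambda\|X-X^*\|_F^2/4}d\nu-\log\int e^{-\ell(X)}d\nu .$$

Since $\mathbb Ee^{-\ell(X)}\le e^{-\lambda\|X-X^*\|_F^2/2}$, the first logarithm has mean at most $\mathcal G(\lambda/4)$. For the second, apply Jensen's inequality under the law proportional to $e^{-\lambda\|X-X^*\|_F^2}d\nu$. This shows that it is at least $\mathcal G(\lambda)$ plus a linear function of $Z$, which has mean zero. ∎

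### D. Separated Sets: Proof of Lemma 4

Put $\beta=4\gamma/9$. Under the law proportional to $e^{-\beta D(\cdot,\pi)^2}$, Markov's inequality gives $D(\cdot,\pi)<\rho/2$ with probability at least $1/2$. Every open ball of radius $\rho/2$ therefore contains at least $e^{G(\beta)}/2$ permutations.

The balls around candidates with distinct matrices are disjoint. The ball around a wrong candidate $\pi'$ lies within distance $\frac32D(\pi',\pi)$ of $\pi$. Hence

$$\tfrac12e^{G(\beta)}\sum e^{-\gamma D(\pi',\pi)^2}\le e^{G(\beta)} .$$

Since $D(\pi',\pi)\ge\rho$ in every term, the lemma follows. ∎

### E. Ridged Matrices: Proof of Lemma 5

We start with the band profile $\theta_j=1\{j\le k\}$, where $k<n/2$, and show that

$$\tfrac14\min(h,k)\le d(a,b)^2\le4\min(h,k).\tag{16}$$

Each of the two ranges of columns outside $[a,b]$ contributes at most $\min(h,k)$, and $T_h\le2\min(h,k)$. This gives the upper bound.

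For the lower bound, note that $M\ge(n-1-h)/2$. If $h\le k$, the longer outer range contributes $\min(k,M)-(k-h)\ge h/2$. If $h>k$, it contributes $\min(k,M)$, and $T_h=2\min(k,h-k-1)$. The total is then at least $\min\{k,(n-2-k)/2\}\ge k/4$.

Now let $\Theta\in\mathcal T_n$. The ridge condition gives some $k<n/2$ with $\theta_k-\theta_{k+1}\ge v/n$. By (16), some column $l\ne a,b$ is within distance $k$ of exactly one of $a$ and $b$. Hence $d(a,b)\ge v/n$. The bound $d(a,b)\le v\sqrt n$ is trivial.

Finally, apply the first inequality of (10) to $t\Theta$ and let $t\to\infty$. Then $|\mathcal K|=1$ eventually, and $\tilde z_a\to1$ for all $a$. The number of permutations fixing $\Theta$ is at most $e^{G(162)}$ for every $t$, and hence at most $n^6$. ∎

### F. The Doubling Formula: Proof of Proposition 2 and the Table

Since $\omega(0)=0<\omega(1)$, we have $\kappa\ge2$. Put

$$\zeta(\beta)=\sum_{h=0}^{n-1}e^{-\beta\omega(h)^2}=\int_0^\infty N(\sqrt{x/\beta})e^{-x}dx .$$

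Each row sees every lag $h\le(n-1)/2$ at least once, and no lag more than twice. Hence

$$\tfrac12\zeta(L^2\beta)\le z_a(\beta)\le2\zeta(\beta/L^2).$$

The integral formula gives $\zeta(\beta/4)\le\kappa\zeta(\beta)$. By (4), $\beta\psi_a(\beta)\le2\log\{z_a(\beta/2)/z_a(\beta)\}$, which is at most $\log\kappa$ times a constant depending on $L$. This proves the upper bound.

For the lower bound, let $r$ attain $\kappa$, and put $\beta_0=\log\kappa/(8r^2)$ and $\beta_1=16\beta_0$. Then

$$\zeta(\beta_0)\ge\kappa^{1/2}N(r),\qquad \zeta(\beta_1)\le N(r)\Big(1+\sum_{l\ge0}\kappa^{\,l+1-2\cdot4^l}\Big)\le2N(r).$$

Applying (13) at $\beta_0/L^2$ and $L^2\beta_1$ gives $\Gamma\log(16L^4)\ge n(\frac12\log\kappa-\log8)$. Together with $\Gamma\ge cn$, whose proof holds for all $n\ge8$, this proves the proposition.

All profiles in the table are ridged: the band by definition, and the others by convexity. We check each $\omega$, splitting $d(a,b)^2$ into its two outer sums and $T_h$.

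- *Band.* The estimate is (16), and $\kappa\asymp n/k$.

- *Geometric decay.* Each of the three parts is at most $Ck(1-e^{-h/k})^2\asymp\min(h,k)^2/k$. If $h\le n/2$, then $M\ge n/8$, and the longer outer sum has this order. If $h>n/2$, the terms $j\le h/3$ of $T_h$ have this order. Again $\kappa\asymp n/k$.

- *Linear decay.* Here $d(a,b)^2=(n-1-h)h^2+h(h-1)(h-2)/3\asymp nh^2$, and $\kappa=2$.

- *Polynomial decay.* We show that $d(a,b)^2$ has the order of $\sum_{j\le h}j^{-2\alpha}$. For the upper bound, use $\theta_j-\theta_{j+h}\le\min(j^{-\alpha},\alpha hj^{-\alpha-1})$ and $T_h\le2\sum_{j\le h}j^{-2\alpha}$. For the lower bound, if $h\ge3$ then $T_h\ge(1-2^{-\alpha})^2\sum_{j\le h/3}j^{-2\alpha}$, and if $h\le2$ then $d(a,b)\ge\theta_1-\theta_2$. Thus $\kappa$ is bounded for $\alpha<1/2$, and equals $n$ for $\alpha>1/2$. For $\alpha=1/2$, the choice $r^2=\frac14\log n$ gives $\kappa\ge n^{3/4}$. ∎

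### G. The Non-Toeplitz Example: Proof of Proposition 3

Put $\mu=\frac\sigma4\sqrt{\log m}$, and call $\{2j-1,2j\}$ a pair. The two members of a pair satisfy $\mu^2\le d^2\le2\mu^2$. Rows in different pairs satisfy $d\ge\sigma n-\mu$. Hence

$$\Psi^2(K\sigma)\le2n\mu^2m^{-1/(16K^2)}+o(\sigma^2),$$

which gives the bound on $\Psi$.

Now consider the $m!$ permutations that rearrange the pairs and preserve the order within each pair. They correspond to the directed Hamiltonian paths on the $m$ pairs. If $q$ arcs of one path are absent from another, the two matrices satisfy $D^2=4q\mu^2$.

For a given path, at most $2^m\lceil m/2\rceil!$ paths have $q<m/2$, since each is obtained by deleting arcs and reordering the pieces. For large $m$, greedy selection therefore gives a set $\mathcal S'$ with $\log|\mathcal S'|\ge\frac m4\log m$ and pairwise squared distances between $2m\mu^2$ and $4m\mu^2$.

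The pairwise divergences on $\mathcal S'$ are at most $m\mu^2/\sigma^2=\frac m{16}\log m$. By Fano's inequality, $\mathcal S'$ is unrecoverable for large $m$. Hence $\rho_c^2\ge2m\mu^2\ge c\sigma^2n\log n$. ∎
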